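# Scaling Laws and Inverse Scaling in Models of Molecular Fitness

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models of evolutionary sequences can become worse at predicting fitness as they grow, even while their perplexity improves. We quantify this effect for arbitrary architectures, when $N$ sequences of length $L$ evolve along an arbitrary phylogeny under stationary, reversible dynamics. Under a log-Sobolev inequality, we prove that the data obey the exponential moment bounds of $M$ independent samples, where $1/M$ is the top eigenvalue of a weighted Ornstein-Uhlenbeck tree covariance. The log-Sobolev inequality is also necessary for this to hold on all trees.

The remaining eigenvalues control scaling. For independent sites with substitution rates bounded above and below, the largest expected log likelihood that a $b$-bit model can gain over the stationary distribution is the sum of the top $b$ eigenvalues pooled across sites, up to constant factors and an additive $\log N$. For the best model class, this gain equals the expected KL divergence to the stationary distribution, so the scaling law for perplexity is an inverse scaling law for fitness.

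With epistasis, bounded rates and a fixed log-Sobolev constant, our bounds match up to a power. When $\log N=o(L)$ they determine exactly when the gain per site vanishes. In the same setting, for models with bounded mutation effects, maximizing the smallest likelihood in the dataset achieves the guarantee of the best sequence weights up to $O(\sqrt{L\log N})$, without knowledge of the tree.

## 1 Introduction

A common way to estimate molecular fitness is to fit a generative model to natural sequences and read off its log probabilities. The target is the stationary distribution $p^\infty$ of evolution. The data, however, come from a distribution $p_0$ that also records shared ancestry.

Weinstein, Amin, Frazer and Marks [1] argued that fitness models succeed because they cannot fit $p_0$. They proved that projecting $p_0$ onto a suitable log-convex model class moves it closer to $p^\infty$. Later experiments found that larger protein language models can indeed be worse fitness predictors [2]. But neural model classes are not log-convex in general, and the theorem in [1] does not say how the error depends on the tree or on the model's size. Its authors single out the tradeoffs of model size as unresolved ([1], App. G).

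This article asks how large a model can be before it learns phylogeny, and how much it then learns. We assume nothing about the architecture except that its parameters fit in $b$ bits. The answer is given by the spectrum of the Ornstein-Uhlenbeck tree (OUT) covariance, which in [1] describes a Gaussian model of evolution.

We first show that, under a log-Sobolev inequality, the top eigenvalue gives an effective sample size valid for every function of a sequence (Sec. 3). We then show that, for bounded substitution rates, partial sums of eigenvalues govern both the likelihood gain and the fitness error (Sec. 4). Apart from an additive $\log N$, the bounds are sharp up to constants for independent sites and up to a power with epistasis. Finally we analyze two remedies: training on the least likely sequence, and pooling families (Sec. 5).

## 2 Models of Evolution and Data

**Evolution** Sequences have length $L$ over an alphabet of size $B\ge2$. They evolve with an irreducible rate matrix $Q$ that is reversible with respect to
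$$\pi(x):=p^\infty(x)\propto \exp(\beta f(x)),$$
where $f$ is log fitness. Write $P_t=e^{tQ}$ and $\mathcal E(g,h)=-\mathbb E_\pi[g\,Qh]$. The dynamics satisfy the *log-Sobolev inequality* LSI($\alpha$), with $\alpha>0$, if
$$\alpha\,\mathrm{Ent}(g^2)\le 2\,\mathcal E(g,g)\quad\text{for all }g, \tag{1}$$
where $\mathrm{Ent}(h)=\mathbb E_\pi[h\log h]-\mathbb E_\pi h\log\mathbb E_\pi h$.

**Definition 2.1** (Regular dynamics)**.** *The dynamics are $\kappa$-regular if they change one site at a time and every single substitution has rate in $[1/\kappa,\kappa]$. They have independent sites if, in addition, the rates at each site do not depend on the other sites.*

The Sella-Hirsh dynamics [3] are regular when single mutations change $\beta f$ by a bounded amount, and have independent sites when $f$ is additive. Eqn. 1 always holds for some $\alpha>0$. For regular dynamics, $\alpha$ can be taken independent of $L$ when sites are independent or epistasis satisfies a Dobrushin-type condition [6].

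**Phylogeny** Fix a rooted tree with $N$ leaves and finite, nonnegative branch lengths. The root sequence is drawn from $\pi$ and evolves down the tree to give leaves $X_1,\dots,X_N$. The data distribution is
$$p_0=\sum_n w_n\delta_{X_n},$$
where the probability vector $w$ represents sampling frequencies or training weights. It may depend on the tree but not on the sequences. Training on $p_0$ itself corresponds to unlimited sampling from the leaves. An unadorned $\mathbb E$ averages over evolution on the fixed tree.

**Definition 2.2** (OUT spectrum)**.** *Let $t_{nm}$ be the distance between leaves $n$ and $m$, and let $\Sigma(\gamma)_{nm}=e^{-\gamma t_{nm}}$. Write $\lambda_1(\gamma)\ge\lambda_2(\gamma)\ge\cdots$ for the eigenvalues, padded with zeros, of*
$$A(w)=\mathrm{diag}(w)^{1/2}\,\Sigma(\gamma)\,\mathrm{diag}(w)^{1/2},$$
*and set $\Lambda_k(\gamma)=\sum_{j\le k}\lambda_j(\gamma)$.*

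The eigenvalues are nonnegative and sum to one.

**Estimation** A *$b$-bit model class* $\mathcal M$ is any set of at most $2^b$ distributions over sequences. Any neural network stored in $b$ bits that defines a distribution is covered. The maximum likelihood estimate (MLE) maximizes $\mathbb E_{p_0}\log q$ over $\mathcal M$, with ties broken by a fixed rule. Besides $\mathrm{KL}(q\|\pi)$, we measure fitness error by
$$\mathrm{Err}(q)=\mathbb E_{p_0}\big|\log q-\log\pi\big|,\qquad D(q)=-2\log\sum_x\sqrt{q(x)\pi(x)}.$$
The first is the error on natural sequences. The second is the Rényi divergence of order $1/2$, which upper bounds the squared Hellinger distance and concerns all sequences.

## 3 Effective Sample Size

Our first result compares phylogenetic data to independent draws from $\pi$.

**Theorem 3.1** (Comparison with independent samples)**.** *Assume LSI($\alpha$). Let $k\ge1$, $M_k=k/\Lambda_k(\alpha)$ and $\pi_{\min}=\min_x\pi(x)$. For every tree, all weights and all functions $h_n\ge0$,*
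$$\mathbb E\prod_n h_n(X_n)^{M_kw_n}\le \pi_{\min}^{-2(k-1)}\prod_n(\mathbb E_\pi h_n)^{M_kw_n}. \tag{2}$$
*In particular, with $M=1/\lambda_1(\alpha)$, every function $g$ satisfies*
$$\mathbb E\exp\big(M\,\mathbb E_{p_0}g\big)\le\big(\mathbb E_\pi e^{g}\big)^M. \tag{3}$$

The empirical distribution of $M$ independent samples satisfies Eqn. 3 with equality. So every Chernoff bound for an average of $M$ independent samples, including those of Hoeffding and Bernstein, holds for $p_0$ with unchanged constants. Eqn. 2 offers the larger sample sizes $M_k$ at a price, which will be worth paying for larger models.

**Proposition 3.2** (Sharpness and optimal weights)**.**

*(a) If Eqn. 3 holds with $M=1/\lambda_1(\alpha)$ on every tree with uniform weights, then LSI($\alpha$) holds.*

*(b) On any given tree, Eqn. 2 with $k=1$ fails if $M_1$ is replaced by a number above $1/\lambda_1(\gamma)$, where $\gamma$ is the spectral gap of $Q$.*

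*(c) The largest $M$ over all weights is $1/\min_w w^\top\Sigma(\alpha)w$.*

The number in (c) is the maximum diversity of the leaves in the sense of Leinster and Meckes [12].

## 4 Scaling and Inverse Scaling

A model can fit $p_0$ better than the true landscape does by learning the accidents of one evolutionary history. We measure how much better.

**Definition 4.1** (Phylogenetic gain)**.**
$$G(b)=\max_{|\mathcal M|\le2^b}\ \mathbb E\,\max_{q\in\mathcal M}\ \mathbb E_{p_0}\log\frac q\pi .$$

The class may be tailored to the landscape and the tree, but not to the realized sequences. Thus $G$ is the scaling law for log perplexity on $p_0$, optimized over architectures. It also governs fitness error.

**Proposition 4.2** (Gain is error)**.**

*(a) Let $\hat q$ be the output of any training algorithm in a $b$-bit class, with excess loss $\varepsilon=\mathbb E\,\mathbb E_{p_0}\log(\pi/\hat q)$. Then*
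$$\mathbb E D(\hat q)\le\varepsilon+2G(b),\qquad -\varepsilon\le\mathbb E\,\mathrm{Err}(\hat q)\le\varepsilon+2G(b)+\log4 .$$
*For the MLE, $\varepsilon\le\min_{q\in\mathcal M}\mathrm{KL}(\pi\|q)$.*

*(b) For the MLE in any class attaining $G(b)$,*
$$\mathbb E\,\mathrm{KL}(p_0\|\hat q)=\mathbb E\,\mathrm{KL}(p_0\|\pi)-G(b),\qquad \mathbb E\,\mathrm{KL}(\hat q\|\pi)=G(b).$$

Among the best density estimators of each size, every nat gained on $p_0$ is therefore a nat lost on $p^\infty$. The gain is not a harmless additive constant in $\log q$, since $\mathbb E_\pi\log(q/\pi)\le0$ for every $q$.

Our main results compute $G$. We begin with independent sites, where the answer is sharp on every tree.

**Theorem 4.3** (Scaling law)**.** *Assume $\kappa$-regular dynamics with independent sites, and let $\gamma_l$ be the spectral gap at site $l$. Let $V(b)$ be the sum of the $b$ largest numbers among $\{\lambda_j(\gamma_l): j\ge1,\ l\le L\}$, counted with multiplicity. There are $c,C>0$, depending only on $B$ and $\kappa$, such that for every tree, all weights and every integer $b\ge1$,*
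$$c\,V(b)-\log N\ \le\ G(b)\ \le\ C\,V(b). \tag{4}$$

If each site is encoded by its slowest eigenfunction, $V(b)$ is the variance explained by the top $b$ principal components of the whole weighted alignment, viewed as one random vector. So $b$ bits of any architecture extract no more phylogeny than $b$ principal components, up to a constant. The lower bound is attained by a mixture of site-wise independent models that share $b$ binary parameters.

**Theorem 4.4** (Scaling with epistasis)**.** *Assume $\kappa$-regular dynamics satisfying LSI($\alpha$), with epistasis of any order. For every tree, all weights and all integers $b,k\ge1$,*
$$G(b)\le\frac{\Lambda_k(\alpha)}{k}\Big(b\log2+2(k-1)L\log(B\kappa^2)\Big). \tag{5}$$
*Moreover, with $\Gamma=2B^2\kappa^3$ and $c,C>0$ depending only on $B,\kappa,\alpha$,*
$$cL\max\big\{\Lambda_k(\Gamma),\ \Lambda_k(\alpha)^{\Gamma/\alpha}\big\}-\log N\ \le\ G(kL)\ \le\ CL\,\Lambda_k(\alpha). \tag{6}$$

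Taking $k=1$ in Eqn. 5, the MLE in any $b$-bit class satisfies
$$\mathbb E D(\hat q)\le\min_{q\in\mathcal M}\mathrm{KL}(\pi\|q)+\frac{2b\log2}{M}.$$
Larger $k$ identifies the sizes at which misspecification is guaranteed to help.

**Corollary 4.5** (Threshold for the blessing of misspecification)**.** *Consider a sequence of problems as in Thm. 4.4, with $B,\kappa,\alpha$ fixed, $L\to\infty$ and $\log N=o(L)$. The integer $k$ may vary.*

*(a) Perfect density estimation fails: $\mathrm{Err}(p_0)\ge D(p_0)=\Omega(L)$.*

*(b) If $\Lambda_k(\alpha)\to0$, then in every $(kL+1)$-bit class with $\min_q\mathrm{KL}(\pi\|q)=o(L)$, the MLE has $\mathbb E\,\mathrm{Err}(\hat q)=o(L)$ and $\mathbb ED(\hat q)=o(L)$.*

*(c) If $\Lambda_k(\alpha)$ is bounded away from zero, some $(kL+1)$-bit class contains $\pi$ and yet its MLE has $\mathbb E\,\mathrm{Err}(\hat q)=\Omega(L)$.*

**Example 4.6** (Power laws)**.** Take a balanced binary tree with all branch lengths $t>0$, uniform weights, and independent sites with common gap $\gamma$. Put $\zeta=2\gamma t/\log2$. For $b=kL$, with $k\le N$ a power of two, and $x=b/(NL)$,
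$$\frac{V(b)}{L}\asymp\begin{cases}x^{\zeta}&\zeta<1,\\ x\log(2/x)&\zeta=1,\\ x&\zeta>1,\end{cases}$$
with constants depending on $\zeta$. The transition occurs at the Kesten-Stigum threshold $2e^{-2\gamma t}=1$. With long branches, $V(b)\asymp b/N$, as for independent data. With short branches it is polynomially larger, and the exponent is set by the tree and the mutation process.

## 5 Reducing the Effects of Phylogeny

The gain depends on the weights, so we now write it as $G_w(b)$. The best weights depend on the tree, which is usually unknown. The following estimator needs neither.

**Theorem 5.1** (Training without the tree)**.** *Assume $\kappa$-regular dynamics satisfying LSI($\alpha$). In a $b$-bit class, let*
$$\hat q\in\operatorname*{argmax}_{q\in\mathcal M}\ \min_n\ \log q(X_n).$$
*Let $\Delta(q)$ be the largest change in $\log q$ caused by one substitution. Then for every strictly positive $q\in\mathcal M$,*
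$$\mathbb ED(\hat q)\le\mathrm{KL}(\pi\|q)+\Delta(q)\sqrt{\frac{2B\kappa L\log N}{\alpha}}+2\inf_wG_w(b).$$

For instance, suppose half the leaves are at distance zero from each other and the rest are very far apart. Uniform weights give $\Lambda_k\ge1/2$, so Cor. 4.5(c) applies at every size. The best weights give $\Lambda_k=O(k/N)$, and Thm. 5.1 inherits this value.

Training across many families was proposed in [1] as another defense against phylogeny. We show that effective sample sizes add.

**Corollary 5.2** (Pooling families)**.** *Let families $i=1,\dots,F$ evolve independently, each with its own tree, weights, stationary distribution $\pi^i$ and log-Sobolev constant. Let $M^i$ be their sample sizes from Eqn. 3, with sum $\bar M$. Let $\hat q$ maximize $\sum_iM^i\,\mathbb E_{p_0^i}\log q^i$ over at most $2^b$ tuples $(q^1,\dots,q^F)$. Then, with $D(\hat q^i)$ measured against $\pi^i$,*
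$$\sum_i\frac{M^i}{\bar M}\,\mathbb ED(\hat q^i)\le\min_q\sum_i\frac{M^i}{\bar M}\,\mathrm{KL}(\pi^i\|q^i)+\frac{2b\log2}{\bar M}.$$

## 6 Related Work

**Fitness and phylogeny** The closest result is Thm. 4.1 of [1], which is deterministic and requires log-convexity. Ours hold in expectation, for arbitrary classes, and come with converses. Phylogenetic bias in Ising inference is studied in [20]. Qin and Colwell [11] found the power law spectrum of balanced trees that underlies Example 4.6. What is new here is that the spectrum limits what any model can learn, on any tree.

**Inequalities on trees** For two leaves and $k=1$, Eqn. 2 is Gross's hypercontractivity theorem [4]. For Gaussian vectors the case $k=1$ is a form of the Brascamp-Lieb inequality, stated by Chen, Dafnis and Paouris [7]. Alternating Hölder's inequality with hypercontractivity goes back to the checkerboard estimates of Guerra, Rosen and Simon [8]. Our recursion is also related to Gaussian pruning [21] and to electrical recursions for broadcasting [18]. We add a cutting procedure whose number of cuts is controlled from both sides by the OUT spectrum.

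Kontorovich [9] and Shriver [10] prove concentration on trees for Lipschitz functions, and our single-site Lemma B.4 is a bound of that kind. Such bounds need control of a function's range or Lipschitz constant, which is unavailable for the log likelihood of an arbitrary model. Information inequalities for broadcasting [18, 19] concern the root, whereas we must treat every $b$-bit summary of the leaves.

**Weights and estimation** Tree-based weights [13] and effective sample sizes [14] have been justified through the variance of a mean. Emphasizing the least likely sequences is the idea behind maximum entropy weighting [15]. Prop. 4.2 uses the affinity argument of Barron and Cover [16] and the centroid property of Bregman divergences [17]. The function $G$ is a finite-code version of the information bottleneck [22].

## 7 Discussion

Under our assumptions, small size alone protects a model from phylogeny, and the OUT spectrum says how small is enough. This is consistent with the non-identifiability results of [1], because a small $\Lambda_k$ and a good approximation to $\pi$ are assumptions about the tree and the model class.

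The results have limits. Strong epistasis can make $\alpha$ exponentially small in $L$, and our bounds are then uninformative. The two sides of Eqn. 6 agree only up to a power. The lower bounds concern models that achieve a large likelihood gain, so they do not rule out other estimators, such as those that model the tree explicitly. Finally, we measure error in log probability and have not analyzed rank correlations of mutation effects.

## A Standard Facts about the Dynamics

**Hypercontractivity** [4, 5] Under LSI($\alpha$), for $g\ge0$ and $r>1$, with norms in $L^p(\pi)$,
$$\|P_tg\|_s\le\|g\|_r\quad\text{where } s=1+e^{2\alpha t}(r-1). \tag{7}$$
Indeed, with $u=P_tg$, the time derivative of $\log\|u\|_{s}$ is $[s'\,\mathrm{Ent}(u^s)/s^2-\mathcal E(u^{s-1},u)]/\mathbb E_\pi u^s$. This is nonpositive by Eqn. 1 and the Stroock-Varopoulos inequality $\mathcal E(u^{s-1},u)\ge4(s-1)s^{-2}\mathcal E(u^{s/2},u^{s/2})$. Also, $\alpha$ is at most the spectral gap [5].

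**Concentration** Suppose $\sum_{x'}Q(x,x')(g(x)-g(x'))^2\le s^2$ for all $x$. Reversibility gives $\mathcal E(e^{\tau g/2},e^{\tau g/2})\le\tau^2s^2\,\mathbb E_\pi e^{\tau g}/4$. Under LSI($\alpha$), Herbst's argument then gives
$$\log\mathbb E_\pi e^{\tau(g-\mathbb E_\pi g)}\le\frac{\tau^2s^2}{2\alpha}\quad\text{for all real }\tau. \tag{8}$$

**Regularity** For $\kappa$-regular dynamics put $\eta=1/(B\kappa^2)$. By detailed balance, each letter has probability at least $\eta$ given the other sites. Hence $\eta^L\le\pi(x)\le(1-\eta)^L$. With independent sites, each gap is at least $1/\kappa$, because the rate to any letter is at least $1/\kappa$ times its stationary probability.

## B Proofs

### B.1 Cutting the tree

Both the upper and the lower bounds use one construction. Fix a rate $\gamma>0$, a threshold $\rho\in\{1/2,1\}$, and leaf masses $m_n$ proportional to $w_n$. Discard leaves of zero mass.

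Using branches of length zero, arrange that every vertex has at most two children, and split each leaf into copies of mass at most $1/2$. This does not change $p_0$. It also preserves the nonzero eigenvalues of $A(m)$: if $\Sigma(\gamma)$ is the Gram matrix of vectors $e_n$, these are the nonzero eigenvalues of $\sum_nm_ne_ne_n^\top$.

For a non-root vertex $u$ whose parent branch has length $t_u$, put $\theta_u=e^{-\gamma t_u}$ and
$$F_u(a)=\frac{\theta_u^2a}{1-(1-\theta_u^2)a}.$$
Then
$$\theta_u^2a\le F_u(a)\le a\ \text{ on }[0,1],\qquad F_u(a)\le\theta_ua\ \text{ on }[0,1/2]. \tag{9}$$
Working upward, assign each vertex a *load*,
$$a_n=m_n\ \text{ at leaves},\qquad a_v=\sum_{u\text{ an uncut child of }v}F_u(a_u),$$
and declare $v$ *cut* if $a_v>\rho$. Every load is at most $2$, and no leaf is cut. Let $R$ be the number of cut vertices.

Let $S_u$ be the set of leaves below $u$ whose path to $u$ contains no cut vertex, except possibly $u$ itself. The sets $S_v$, for $v$ cut or the root, partition the leaves into *blocks*. Write $A_S$ for the principal submatrix of $A(m)$ on $S$, and $\|A_S\|$ for its top eigenvalue.

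Let $Z$ be the standard OUT on this tree. Its root value is standard normal, and $Z_u=\theta_uZ_{\mathrm{parent}(u)}+\sqrt{1-\theta_u^2}\,\epsilon_u$ with independent standard normals $\epsilon_u$. Its leaf covariance is $\Sigma(\gamma)$.

**Lemma B.1.** *For every vertex $u$, $\|A_{S_u}\|\le1$ if and only if $a_u\le1$. Consequently, every block $S$ has $\|A_S\|\le2$.*

*Proof.* Vertices with $S_u$ empty have load zero and can be ignored. For $z\in\mathbb R^{S_u}$ put $T=\sum_nm_nz_nZ_n$, and define $h$ and $J$ by
$$\mathbb E[T\mid Z_u]=hZ_u,\qquad J=\sum_nm_nz_n^2-\mathrm{Var}(T\mid Z_u).$$
We claim that the minimum of $J$, over all $z$ with a given value of $h$, is $h^2/a_u$.

At a leaf this is immediate. Conditioning on the parent of an uncut $u$ instead replaces $(h,J)$ by $(h',J')=(\theta_uh,\ J-(1-\theta_u^2)h^2)$. By the definition of $F_u$,
$$J'-h'^2/F_u(a_u)=J-h^2/a_u.$$
When two children merge, both $h$ and $J$ add, by conditional independence. The minimum of $h_1^2/a_1+h_2^2/a_2$ subject to $h_1+h_2=h$ is $h^2/(a_1+a_2)$. This proves the claim.

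Now $\|A_{S_u}\|\le1$ means that $\sum_nm_nz_n^2-\mathrm{Var}\,T=J-h^2$ is nonnegative for all $z$. By the claim, this holds exactly when $a_u\le1$.

Each block is a union of at most two sets $S_u$ with $u$ uncut. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks, which gives the last statement. □

**Lemma B.2.** *Write $\Lambda_k=\Lambda_k(\gamma)$.*

*(a) If $m=(k/\Lambda_k)w$ and $\rho=1$, then $R\le k-1$.*

*(b) There are nonnegative vectors $w^1,\dots,w^k$ on the original leaves with $\sum_jw^j\le w$ and $\|A(w^j)\|\ge\Lambda_k/(6k)$ for each $j$.*

*(c) There is a set of at most $k$ vertices whose distances $d_n$ from the leaves satisfy $\sum_nw_ne^{-\gamma d_n}\ge\Lambda_k/12$.*

*Proof.* (a) By Lemma B.1, the block of each cut vertex supports a unit vector with Rayleigh quotient above $1$. These vectors are orthogonal. If there were $k$ of them, Ky Fan's maximum principle would make the top $k$ eigenvalues of $A(m)$ sum to more than $k$. They sum to exactly $k$.

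For (b) and (c), take $m=(6k/\Lambda_k)w$. We first show that $R\ge k$, for either threshold. Write $Z_n=Z_n'+Z_n''$, where $Z_n'=e^{-\gamma t_{nv}}Z_v$ if $n\in S_v$ with $v$ cut, and $Z'_n=0$ otherwise. Here $t_{nv}$ is the distance from $n$ to $v$. Let $A'$ and $A''$ be the covariance matrices of $(\sqrt{m_n}Z_n')_n$ and $(\sqrt{m_n}Z_n'')_n$. Then $A(m)\preceq2A'+2A''$.

By Eqn. 9,
$$\operatorname{tr}A'=\sum_{v\text{ cut}}\sum_{n\in S_v}m_ne^{-2\gamma t_{nv}}\le\sum_{v\text{ cut}}a_v\le2R .$$
Next consider the sets $S_u$, where $u$ is an uncut child of a cut vertex or an uncut root. They partition the leaves. The restrictions of $Z''$ to these sets depend on disjoint collections of the underlying normals, so $A''$ is block diagonal. Each diagonal block is $\preceq A_{S_u}$, since Gaussian conditioning reduces covariance. Lemma B.1 gives $\|A''\|\le1$.

Summing the top $k$ eigenvalues of $A(m)$ now yields $6k\le4R+2k$, so $R\ge k$.

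(b) Take $\rho=1$ and choose $k$ cut vertices. Let $w^j_n$ be the total weight of the copies of leaf $n$ in the $j$th block, and apply Lemma B.1.

(c) Take $\rho=1/2$ and choose $k$ cut vertices. By Eqn. 9, each satisfies $1/2<a_v\le\sum_{n\in S_v}m_ne^{-\gamma t_{nv}}$. Sum over the $k$ vertices and divide by $6k/\Lambda_k$. □

### B.2 Proof of Theorem 3.1

*Outline:* We pass a function up the tree and bound its norm, using the reciprocal of the load as the exponent. We pay a penalty only at cut vertices.

Cut the tree with $\gamma=\alpha$, $\rho=1$ and $m=M_kw$. Copies of a leaf keep its function $h_n$. We may normalize $\mathbb E_\pi h_n=1$.

For $g\ge0$, write $[g]_a=(\mathbb E_\pi g^{1/a})^a$ when $a>0$, and $[g]_0=\max g$. We have
$$[gg']_{a+a'}\le[g]_a[g']_{a'},\qquad [P_{t_u}g]_{F_u(a)}\le[g]_a\ \ (a\le1),\qquad [g]_0\le\pi_{\min}^{-a}[g]_a .$$
The first is Hölder's inequality. The second is Eqn. 7 with $r=1/a$, and is trivial for $a\in\{0,1\}$. The third follows by keeping one term of the expectation.

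Define
$$g_u(x)=\mathbb E\Big[\prod_{n\text{ below }u}h_n(X_n)^{m_n}\ \Big|\ X_u=x\Big].$$
Then $g_v=\prod_uP_{t_u}g_u$, where the product is over the children of $v$. At a leaf, $[g_n]_{a_n}=1$.

For an uncut child apply the second inequality. For a cut child use $[P_{t_u}g_u]_0\le[g_u]_0$ and the third. Combining children by Hölder's inequality gives, by induction,
$$[g_v]_{a_v}\le\prod_{u\text{ cut, strictly below }v}\pi_{\min}^{-a_u}.$$
If the root $v$ is uncut, then $\mathbb E_\pi g_v\le[g_v]_{a_v}$. If it is cut, we apply the third inequality once more. Loads are at most $2$, so in both cases $\mathbb E_\pi g_v\le\pi_{\min}^{-2R}$.

Lemma B.2(a) gives Eqn. 2. Taking $k=1$ and $h_n=e^g$ gives Eqn. 3. □

### B.3 Proof of Proposition 3.2

(a) Attach $N$ leaves to a path at spacing $\delta$, by branches of length zero. Put $s=\tanh(\alpha\delta/2)$. The row sums of $\Sigma(\alpha)$ are at most $1/s$, so $M\ge Ns$. By Jensen's inequality, Eqn. 3 also holds with $Ns$ in place of $M$.

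Let $g>0$ have $\mathbb E_\pi g^2=1$, and define the operator $Th=g^sP_\delta(g^sh)$. Applying Eqn. 3 to $\log g^2$ gives
$$\langle g^s,T^{N-1}g^s\rangle_\pi=\mathbb E\prod_ng(X_n)^{2s}\le1\quad\text{for all }N.$$
The operator $T$ is self-adjoint with positive entries. By the Perron-Frobenius theorem its top eigenvalue is therefore at most $1$, and so $\langle g^{1+s},P_\delta g^{1+s}\rangle_\pi\le1$. Equality holds at $\delta=0$. Differentiating there gives $\frac\alpha2\mathrm{Ent}(g^2)\le\mathcal E(g,g)$. General $g$ follow by scaling, continuity and $\mathcal E(|g|,|g|)\le\mathcal E(g,g)$.

(b) Let $\phi$ be a unit eigenfunction with eigenvalue $-\gamma$, so that $\mathbb E\phi(X_n)\phi(X_m)=\Sigma(\gamma)_{nm}$. Take $h_n=\exp(\tau z_n\phi)$. Expanding Eqn. 2 to second order in $\tau$ gives $M_1A(w)\preceq I$, with $A$ computed at rate $\gamma$.

(c) Testing $A(w)$ on $\sqrt w$ gives $\lambda_1\ge w^\top\Sigma w$. At a minimizer of this quadratic form, $(\Sigma w)_n=w^\top\Sigma w$ on the support of $w$. There $\sqrt w$ is a positive eigenvector of $A(w)$, so equality holds. □

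### B.4 Proof of Proposition 4.2 and Corollary 5.2

(a) For each $q$, the function $\tilde q=\sqrt{q\pi}\,e^{D(q)/2}$ is a distribution, and
$$2\log(\tilde q/\pi)=\log(q/\pi)+D(q). \tag{10}$$
These distributions form a $b$-bit class. Evaluating Eqn. 10 at $\hat q$ and averaging gives $-\varepsilon+\mathbb ED(\hat q)\le2G(b)$.

Next,
$$\log\frac q\pi\le\Big|\log\frac q\pi\Big|\le\log4+2\log\frac{(q+\pi)/2}{\pi}-\log\frac q\pi .$$
The distributions $(q+\pi)/2$ also form a $b$-bit class, which gives the bounds on Err. For the MLE, compare $\hat q$ with any fixed $q$ and use $\mathbb Ep_0=\pi$.

(b) There are finitely many ways to assign a label $U\in\{1,\dots,2^b\}$ to each alignment. Given an assignment, Gibbs' inequality shows that the unique best distribution for a label of positive probability is $\mathbb E[p_0\mid U]$. So the maximum defining $G(b)$ is attained, and in any class attaining it, $\hat q=\mathbb E[p_0\mid\hat q]$. Hence
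$$G(b)=\mathbb E\,\mathbb E_{p_0}\log(\hat q/\pi)=\mathbb E\,\mathrm{KL}(\hat q\|\pi).$$
The other identity follows from $\mathrm{KL}(p_0\|\pi)-\mathrm{KL}(p_0\|q)=\mathbb E_{p_0}\log(q/\pi)$. □

We will repeatedly use the following consequence of Jensen's inequality, valid for any finite family of random variables:
$$\mathbb E\max_qW_q\le\log\sum_q\mathbb Ee^{W_q}. \tag{11}$$
For Cor. 5.2, take $W_q=\sum_iM^i\,\mathbb E_{p_0^i}\log(\tilde q^i/\pi^i)$. By independence and Thm. 3.1, $\mathbb Ee^{W_q}\le1$, so $\mathbb EW_{\hat q}\le b\log2$. Substitute Eqn. 10 and compare the likelihood of $\hat q$ with that of any fixed $q$. □

### B.5 Proof of Theorem 4.4 and Corollary 4.5

For Eqn. 5, apply Eqn. 11 to $W_q=M_k\,\mathbb E_{p_0}\log(q/\pi)$. Eqn. 2 with $h_n=q/\pi$ gives $\mathbb Ee^{W_q}\le\eta^{-2(k-1)L}$, and Eqn. 5 follows. Setting $b=kL$ gives the upper bound in Eqn. 6.

Our lower bounds come from mixtures of tilted copies of $\pi$.

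**Lemma B.3.** *Let $\phi$ map sequences to $\mathbb R^L$, with $\psi(y):=\log\mathbb E_\pi e^{\langle y,\phi\rangle}\le C_0\|y\|^2$ for all $y$. Let $(y_1,\dots,y_N)$ be a random tuple of vectors, defined jointly with the evolutionary process, that takes at most $2^b$ values. Then*
$$G(b)\ge\sum_nw_n\,\mathbb E\big[\langle y_n,\phi(X_n)\rangle-C_0\|y_n\|^2\big]-\log N.$$

*Proof.* To each value of the tuple associate the distribution $q=\sum_nw_n\,\pi\,e^{\langle y_n,\phi\rangle-\psi(y_n)}$. The best member of this class does at least as well as the member given by the realized tuple. For that member,
$$\log(q/\pi)(X_n)\ge\log w_n+\langle y_n,\phi(X_n)\rangle-\psi(y_n).$$
Average over $n$ and use $\sum_nw_n\log w_n\ge-\log N$. □

Fix a letter $a$ and let $\phi_l(x)=\mathbf 1\{x_l=a\}-\pi(x_l=a)$. By Eqn. 8, we may take $C_0=B\kappa/(2\alpha)$. Also $\mathrm{Var}_\pi\phi_l\ge\eta/2$ and $\mathcal E(\phi_l,\phi_l)\le B\kappa/2$. The ratio $\mathcal E(\phi_l,\phi_l)/\mathrm{Var}_\pi\phi_l$ is thus at most $\Gamma/2$, and in particular $\alpha\le\Gamma$. The spectral theorem and Jensen's inequality give
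$$\langle\phi_l,P_t\phi_l\rangle_\pi\ge(\eta/2)\,e^{-\Gamma t/2}.$$

Take the vertices from Lemma B.2(c), for $\gamma=\alpha$ or $\gamma=\Gamma$. Let $v(n)$ be the one nearest to leaf $n$, and set
$$y_n=\tau e^{-\Gamma d_n/2}\,\phi(X_{v(n)}).$$
Each $\phi_l$ takes two values, so the tuple is determined by $kL$ bits. By reversibility, $(X_{v(n)},X_n)$ is distributed as two stationary observations at lag $d_n$. Since $|\phi_l|\le1$, Lemma B.3 gives
$$G(kL)\ge L\big(\tau\eta/2-C_0\tau^2\big)\sum_nw_ne^{-\Gamma d_n}-\log N .$$
Choose $\tau=\eta/(4C_0)$. By Jensen's inequality the sum is at least $(\Lambda_k(\gamma)/12)^{\Gamma/\gamma}$. This proves Eqn. 6. □

For Cor. 4.5(a), note that $\mathrm{Err}(p_0)\ge\mathrm{KL}(p_0\|\pi)\ge D(p_0)$. Cauchy-Schwarz on the support of $p_0$ gives $D(p_0)\ge-\log\big(N(1-\eta)^L\big)$. Part (b) follows from Eqn. 5 and Prop. 4.2(a). For (c), add $\pi$ to a class attaining $G(kL)$. Its MLE has $\mathbb E\,\mathrm{Err}(\hat q)\ge-\varepsilon\ge G(kL)$, and Eqn. 6 applies. □

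### B.6 Proof of Theorem 4.3

*Outline:* Thm. 3.1 uses the rate $\alpha$, which can be smaller than the gap. We first prove a single-site substitute with the exact gap. We turn it into an information inequality and sum over sites for the upper bound. For the lower bound we store one sign for each vector in Lemma B.2(b).

Constants in this section depend only on $B$ and $\kappa$. The next two lemmas concern one site, with gap $\gamma$, stationary law $\pi$ and leaf letters $Y=(Y_1,\dots,Y_N)$.

**Lemma B.4.** *Mark any $R\ge0$ internal vertices. Group the leaves into blocks by their nearest marked ancestor, with one further block for those that have none. If $\mathbb E_\pi g_n=0$ and $\|g_n\|_2\le s_n$, then*
$$\log\mathbb E\exp\sum_ng_n(Y_n)\le C\Big(R+\sum_{\text{blocks }S}\ \sum_{n,n'\in S}s_ns_{n'}\Sigma(\gamma)_{nn'}\Big).$$

*Proof.* Work upward from $h_n=s_n$. Call a vertex $u$ a *stop* if it is marked or $h_u>1$. Set
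$$h_v=\sum_u\theta_uh_u,\qquad g_v=\sum_uP_{t_u}g_u,$$
summing over the children of $v$ that are not stops. Then $g_v$ has mean zero, $\|g_v\|_2\le h_v$ and $\|g_v\|_\infty\le\eta^{-1/2}h_v$. We integrate out the vertices from the leaves upward.

Suppose $u$ is neither a stop nor the root. Then $g_u$ is bounded by a constant. The probability of a substitution on the branch above $u$ is at most $\min(1,B\kappa t_u)\le C(1-\theta_u^2)$, because $\gamma\ge1/\kappa$. So the variance of $g_u(Y_u)$ given the parent's letter is at most $C(1-\theta_u^2)h_u^2$. For a bounded centered variable, the log moment generating function at $1$ is at most a constant times the variance. Hence
$$P_{t_u}e^{g_u}\le\exp\big(P_{t_u}g_u+C(1-\theta_u^2)h_u^2\big).$$

At a stop, we bound $g_u\le\eta^{-1/2}\big(h_u^2+\mathbf 1\{u\text{ marked}\}\big)$. At a root $u$ that is not a stop, we use $\log\mathbb E_\pi e^{g_u}\le Ch_u^2$. Altogether the left side of the lemma is at most
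$$C\Big(R+\sum_{u\text{ stop or root}}h_u^2+\sum_{\text{other }u}(1-\theta_u^2)h_u^2\Big).$$

The stops divide the leaves into groups $S'$ that refine the blocks. Expanding in the independent normals of the OUT shows that the two sums together equal $\sum_{S'}\mathrm{Var}\big(\sum_{n\in S'}s_nZ_n\big)$. All $s_n$ and all entries of $\Sigma(\gamma)$ are nonnegative, so merging groups into blocks can only increase this quantity. □

Extend $\Lambda_r(\gamma)$ to real $r\ge0$ by linear interpolation, with $\Lambda_0=0$. It is concave in $r$.

**Lemma B.5.** *If $U$ is a finite random variable with mutual information $I(U;Y)=r$, then*
$$\sum_nw_nI(U;Y_n)\le C\Lambda_r(\gamma).$$

*Proof.* Let $k=\max(1,\lceil r\rceil)$. Cut the tree with $m=(k/\Lambda_k)w$ and $\rho=1$, and mark the cut vertices. Let $\mu$ be the law of $Y$, and let $\nu$ be its law given a value of $U$, with marginals $\nu_n$. Put
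$$\chi=\sum_nm_n\|\nu_n/\pi-1\|_2^2,\qquad g_n=\tau m_n(\nu_n/\pi-1).$$
Then $\mathbb E_\nu\sum_ng_n(Y_n)=\tau\chi$. There are at most $k-1$ marks by Lemma B.2(a), and every block has $\|A_S\|\le2$ by Lemma B.1. The variational formula for KL divergence and Lemma B.4 give
$$\tau\chi\le\mathrm{KL}(\nu\|\mu)+C(k-1)+2C\tau^2\chi .$$
Take $\tau=1/(4C)$, use $\mathrm{KL}(\nu_n\|\pi)\le\|\nu_n/\pi-1\|_2^2$, and average over $U$. We obtain
$$\frac{k}{\Lambda_k}\sum_nw_nI(U;Y_n)\le C'(r+k-1)\le2C'r.$$
Finally, $r\Lambda_k/k\le\Lambda_r$ by concavity. □

**Upper bound** Let $U$ index the MLE in a $b$-bit class. Each $X_n$ has law $\pi$, so Gibbs' inequality gives $\mathbb E\log(q_U/\pi)(X_n)\le I(U;X_n)$.

Let $Y^l$ be the $l$th column of the alignment, and put $U_l=(U,Y^1,\dots,Y^{l-1})$ and $r_l=I(U_l;Y^l)$. The columns are independent, so the chain rule gives
$$I(U;X_n)\le\sum_lI(U_l;Y^l_n),\qquad\sum_lr_l=I(U;Y^1,\dots,Y^L)\le b\log2\le b.$$
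By Lemma B.5, the gain of the class is at most $C\sum_l\Lambda_{r_l}(\gamma_l)$. This sum is a combination of the numbers $\lambda_j(\gamma_l)$, with coefficients in $[0,1]$ that total at most $b$. It is therefore at most $V(b)$.

**Lower bound** Write $V(b)=\sum_l\Lambda_{k_l}(\gamma_l)$, with nonnegative integers $k_l$ summing to $b$. Let $\phi_l$ be a unit eigenfunction at site $l$ with eigenvalue $-\gamma_l$. Since $|\phi_l|\le\eta^{-1/2}$, Hoeffding's lemma allows $C_0=1/(2\eta)$ in Lemma B.3. Set $y_{nl}=0$ when $k_l=0$.

Fix a site with $k=k_l\ge1$. Take $w^1,\dots,w^k$ from Lemma B.2(b) at rate $\gamma_l$, and put $\sigma^2=\Lambda_k(\gamma_l)/(6k)$. The Perron eigenvector of $A(w^j)$ provides $z^j\ge0$ with $\sum_nw_n^j(z_n^j)^2=1$, such that
$$T_j=\sum_nw_n^jz_n^j\,\phi_l(X_n)$$
has variance $\sigma_j^2\ge\sigma^2$.

The coefficients of $T_j$ are nonnegative, so Lemma B.4 with no marks gives $\mathbb Ee^{\pm T_j/\sigma_j}\le e^C$. Hence $\mathbb ET_j^4\le C'\sigma_j^4$. By Hölder's inequality,
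$$\mathbb E|T_j|\ge(\mathbb ET_j^2)^{3/2}(\mathbb ET_j^4)^{-1/2}\ge c\,\sigma.$$

With the convention $\operatorname{sign}0=1$, set
$$y_{nl}=\tau\sigma\sum_{j\le k}\frac{w_n^j}{w_n}\,z_n^j\operatorname{sign}(T_j).$$
This uses $k$ bits. We have
$$\sum_nw_ny_{nl}\,\phi_l(X_n)=\tau\sigma\sum_j|T_j|,\qquad\sum_nw_ny_{nl}^2\le\tau^2\sigma^2k,$$
where the inequality follows from Cauchy-Schwarz and $\sum_jw_n^j\le w_n$.

Site $l$ thus contributes at least $k\sigma^2(c\tau-C_0\tau^2)$ to the bound in Lemma B.3. With $\tau=c/(2C_0)$, this is a positive constant times $\Lambda_{k_l}(\gamma_l)$. Summing over sites uses $b$ bits and proves Eqn. 4. □

### B.7 Computation for Example 4.6

Let $N=2^d$ and $\vartheta=e^{-2\gamma t}=2^{-\zeta}$. Let $\Pi_i$ be the orthogonal projection onto vectors that are constant on each clade of height $i$. Expanding the OUT in its independent normals gives
$$\Sigma(\gamma)=(1-\vartheta)\sum_{i=0}^{d-1}(2\vartheta)^i\,\Pi_i+(2\vartheta)^d\,\Pi_d .$$
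The ranges of these projections are nested. So for $k=2^{d-j}$, the top $k$ eigenvectors span the range of $\Pi_j$, and
$$\frac{V(kL)}L=\Lambda_k=\frac{\operatorname{tr}(\Sigma\,\Pi_j)}{N}=\vartheta^j+(1-\vartheta)2^{-j}\sum_{i=0}^{j-1}(2\vartheta)^i .$$
Substituting $x=2^{-j}$ gives the three cases. □

### B.8 Proof of Theorem 5.1

Fix a strictly positive $q\in\mathcal M$. Eqn. 8 applies to $\log q$ with $s^2=B\kappa L\,\Delta(q)^2$. Each $X_n$ has law $\pi$. Applying Eqn. 11 to the variables $-\tau\log q(X_n)$ and optimizing over $\tau>0$ gives
$$\mathbb E\min_n\log q(X_n)\ge\mathbb E_\pi\log q-\Delta(q)\sqrt{2B\kappa L\log N/\alpha}.$$
For every weight vector $w$,
$$\sum_nw_n\log\hat q(X_n)\ge\min_n\log\hat q(X_n)\ge\min_n\log q(X_n).$$
So, whatever the weights, the excess loss of $\hat q$ is at most $\mathrm{KL}(\pi\|q)+\Delta(q)\sqrt{2B\kappa L\log N/\alpha}$. Apply Prop. 4.2(a) with weights $w$. Since $D(\hat q)$ does not depend on $w$, we may take the infimum over $w$. □
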